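# Exact invariant priors for graphical Gaussian models with permutation symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the centered Gaussian model defined by an arbitrary graph and an arbitrary group of its automorphisms, taking as prior a power of the determinant of the Fisher information. The power $0$ gives the Diaconis–Ylvisaker normalizing constant, and the power $1/2$ is the Jeffreys prior. We call a power *exact* if the marginal likelihood equals its Laplace approximation up to a factor independent of the data. Whatever the group, no power is exact when the graph is not decomposable, and all powers are exact when it is homogeneous. In the remaining case, $0$ is exact together with at most one further power. Without symmetries there is no further power, so Jeffreys prediction coincides with minimax (normalized maximum likelihood) prediction precisely for homogeneous graphs. With symmetries the further power can occur: we construct an infinite series of models that have an exact Jeffreys prior but are not transformation models.

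**Keywords:** colored graphical models; homogeneous graph; Jeffreys prior; Laplace approximation; normalized maximum likelihood

## 1. Introduction

Let $Z=(Z^1,\dots,Z^p)$ follow the law $\mathrm N(0,K^{-1})$. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $\mathcal V=\{1,\dots,p\}$, and let $\Gamma$ be a subgroup of $\mathrm{Aut}(\mathcal G)$. In the RCOP model of Højsgaard and Lauritzen [1], the precision matrix $K$ vanishes at the non-edges of $\mathcal G$ and is invariant under $\Gamma$. Bayesian comparison of such models requires integrals over the cone of these matrices.

The graph is *decomposable* if it has no induced cycle of length at least four. It is *homogeneous* if it has no induced path or cycle on four vertices. For homogeneous graphs, Graczyk, Ishi and Kołodziejek [2] showed that the Diaconis–Ylvisaker normalizing constant equals its Laplace approximation, up to a factor depending only on the shape parameter. They observed that this also holds for uncolored decomposable graphs [3]. Closed forms for all decomposable RCOP models, and for a larger class of colored graphs, were later found in [4]. The conjecture of Roverato [5] that the formula holds for every graph was disproved in [6].

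Thus the formula does not explain what is special about homogeneous graphs. It also leaves a practical difficulty: in the data analysis of [2], three values of the scale hyperparameter select three different groups.

Both points lead to priors without a scale hyperparameter. We use the powers of the determinant of the Fisher information, which go back to Hartigan [7] and are the $\alpha$-parallel priors of [8]. For the Jeffreys prior, exactness means that Bayesian prediction is minimax under logarithmic loss without knowledge of the horizon [9]. Bartlett et al. [10] classified the one-dimensional exponential families with this property. See [11] for its relation to saddlepoint approximations.

We show that, for every group $\Gamma$, the set of exact powers detects both decomposability and homogeneity of $\mathcal G$. This gives a converse to the results of [2] and settles the classification problem of [10] for uncolored graphical Gaussian models. It also produces new families with minimax Jeffreys prediction.

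## 2. Main results

We write $\langle x,y\rangle=\operatorname{tr}xy^\top$ and $|x|^2=\langle x,x\rangle$. Let $\mathcal Z=\mathcal Z_{\mathcal G}^\Gamma$ be the space of $\Gamma$-invariant symmetric matrices vanishing at non-edges, and put $N=\dim\mathcal Z$. Let $\Pi$ be the orthogonal projection of $\mathrm{Sym}(p,\mathbb R)$ onto $\mathcal Z$, and put $\Pi^\perp=\mathrm{id}-\Pi$. On invariant matrices, $\Pi$ simply erases the entries at non-edges.

The parameter cone is $\mathcal P=\mathcal Z\cap\mathrm{Sym}^+(p,\mathbb R)$. Its open dual cone is
$$\mathcal P^*=\{y\in\mathcal Z;\ \langle x,y\rangle>0\text{ for all nonzero }x\in\mathcal Z,\ x\succeq0\}.$$
The map $x\mapsto\Pi(x^{-1})$ is a diffeomorphism from $\mathcal P$ onto $\mathcal P^*$. We denote its inverse by $\psi$. Twice the Fisher information at $x$ is the operator $H_xu=\Pi(x^{-1}ux^{-1})$ on $\mathcal Z$. Put
$$J(x)=\det H_x,\qquad \delta(y)=(\det\psi(y))^{-1},\qquad \varphi(y)=J(\psi(y))^{-1/2}.$$
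The functions $\delta$ and $\varphi$ are those of [2]. Since $\log\delta(y)=\min_{x\in\mathcal P}(\langle x,y\rangle-\log\det x)-p$, we have $\nabla\log\delta=\psi$.

For $s\in\mathbb R$ and $y\in\mathcal P^*$, consider
$$I_s(\alpha,y)=\int_{\mathcal P}e^{-\langle x,y\rangle}(\det x)^\alpha J(x)^s\,dx. \tag{1}$$
The eigenvalues of $H_x$ lie between $\lambda_{\max}(x)^{-2}$ and $\lambda_{\min}(x)^{-2}$. Hence the integral converges for $\alpha\ge 2N\max(s,0)$. For a sample $Z_1,\dots,Z_n$, take $\alpha=n/2$ and $y=\frac12\Pi(\sum Z_iZ_i^\top)$. Then $(2\pi)^{-np/2}I_s(\alpha,y)$ is the marginal likelihood under the prior $J(x)^sdx$.

We call $s$ **exact** if, for all sufficiently large $\alpha\in\frac12\mathbb Z$, there is a constant $\gamma_s(\alpha)$ such that
$$I_s(\alpha,y)=\gamma_s(\alpha)\,\varphi(y)^{1-2s}\,\delta(y)^{-\alpha},\qquad y\in\mathcal P^*. \tag{2}$$
For $s=0$ this is the formula of [2, Theorem 1]. Let $\mathrm{Ex}(\mathcal G,\Gamma)$ be the set of exact powers.

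**Theorem 1.** *Let $\mathcal G$ be any graph and $\Gamma$ any subgroup of $\mathrm{Aut}(\mathcal G)$.*

*(i) If $\mathcal G$ is not decomposable, then $\mathrm{Ex}(\mathcal G,\Gamma)$ is empty.*

*(ii) If $\mathcal G$ is decomposable but not homogeneous, then $\mathrm{Ex}(\mathcal G,\Gamma)$ contains $0$ and at most one other number. For the trivial group it equals $\{0\}$.*

*(iii) If $\mathcal G$ is homogeneous, then $\mathrm{Ex}(\mathcal G,\Gamma)=\mathbb R$.*

Part (ii) rests on a characterization of homogeneous graphs by a single scalar function. Put
$$\Lambda=\tfrac12\log J,\qquad v(x)=-H_x^{-1}\nabla\Lambda(x),\qquad \beta(x)=\langle H_xv(x),v(x)\rangle .$$
The matrix $2v(K)/n$ is the first-order bias of the maximum likelihood estimator of $K$ (cf. [12]). Thus $\beta$ measures the squared length of this bias in the Fisher metric.

**Theorem 2.** *For any $\mathcal G$ and $\Gamma$, the following are equivalent.*

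*(a) The graph $\mathcal G$ is homogeneous.*

*(b) The model is a transformation model: the group $\{g\in GL(p,\mathbb R);\ g\mathcal Zg^\top=\mathcal Z\}$ acts transitively on $\mathcal P$.*

*(c) The function $\beta$ is constant.*

*(d) One has $\beta(I_p+u)=\beta(I_p)+O(|u|^3)$ as $u\to0$ in $\mathcal Z$.*

The implication (a)$\Rightarrow$(b) is in [2]. For the trivial group, the equivalence of (a) and (b) is known [13, 14]. Condition (b) cannot be weakened to abstract homogeneity of the cone: the five-cycle with its full automorphism group has a two-dimensional cone.

The additional power in Theorem 1(ii) does occur. Let $\Gamma=(\mathbb Z/2\mathbb Z)^d$, let $S$ be a nonempty proper subset of $\Gamma$, and let $k\ge1$. The graph $\mathcal G(S,k)$ consists of a clique with vertex set $\Gamma$ and of further vertices $(g,l)$, where $g\in\Gamma$ and $1\le l\le k$. The neighbors of $(g,l)$ are the elements of $g+S$. The group acts by translation.

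**Theorem 3.** *The graph $\mathcal G(S,k)$ is decomposable and not homogeneous, and $\mathrm{Ex}(\mathcal G(S,k),\Gamma)=\{0,1/k\}$.*

We do not classify all pairs $(\mathcal G,\Gamma)$ for which an additional power occurs.

To interpret the case $s=1/2$, let $\hat p_n$ be the maximized likelihood of $n$ observations, and fix $n_0\ge\max(p,2N)$. The *conditional normalized maximum likelihood* density of $Z_{n_0+1},\dots,Z_n$, given $Z_1,\dots,Z_{n_0}$, is the density proportional to $\hat p_n$. When it exists, it is the unique predictor minimizing the worst-case regret at horizon $n$ [9, 10].

**Corollary 1.** *The following are equivalent.*

1. *The power $1/2$ is exact.*
2. *For all large $n$, the Jeffreys posterior mean of $K$ is the maximum likelihood estimator.*
3. *For all large $n$, the Jeffreys predictive density of $Z_{n_0+1},\dots,Z_n$ is the conditional normalized maximum likelihood density.*

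*For the trivial group, these properties hold if and only if $\mathcal G$ is homogeneous. For any group, they hold if $\mathcal G$ is homogeneous and fail if it is not decomposable. They also hold for the models of Theorem 3 with $k=2$, none of which is a transformation model.*

*Proof.* The maximum likelihood estimator is $\alpha\psi(y)=\alpha\nabla\log\delta(y)$, and the posterior mean is $-\nabla\log I_{1/2}(\alpha,y)$. This gives the equivalence of 1 and 2.

Next, $\hat p_n$ is a constant multiple of $\delta(y)^{-\alpha}$. Property 3 says that the ratio of the marginal likelihood to $\hat p_n$ depends only on $Z_1,\dots,Z_{n_0}$. This ratio is a symmetric function of the sample, so for $n\ge2n_0$ property 3 says that it is constant. The remaining assertions follow from Theorems 1–3. $\square$

## 3. The Laplace expansion

For $x,x'\in\mathcal P$, put $D(x',x)=\operatorname{tr}(x^{-1}x')-\log\det(x^{-1}x')-p$ and
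$$r_s(\alpha,x)=J(x)^{1/2-s}\int_{\mathcal P}e^{-\alpha D(x',x)}J(x')^s\,dx'.$$
At $y=\alpha\Pi(x^{-1})$ we have
$$I_s(\alpha,y)=e^{-\alpha p}(\det x)^\alpha J(x)^{s-1/2}r_s(\alpha,x),\quad \delta(y)=\frac{\alpha^p}{\det x},\quad \varphi(y)=\frac{\alpha^{-N}}{J(x)^{1/2}}.$$
Therefore (2) holds if and only if $r_s(\alpha,\cdot)$ is constant.

These quantities make sense for any linear space containing a positive definite matrix. A congruence $x\mapsto gxg^\top$ from $\mathcal Z$ to $g\mathcal Zg^\top$ preserves $D$ and the Fisher metric, and it multiplies $J$ by a constant. Hence it preserves $r_s$ and $\beta$. For local computations we may therefore assume that the base point is $I_p$.

Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal Z$, write $u\circ w=(uw+wu)/2$, and put
$$M=\sum_i e_i^2,\qquad m=\Pi M,\qquad \tau=\sum_{i,j,l}(\operatorname{tr}e_ie_je_l)^2 .$$
For general $x\in\mathcal P$, we denote by $\tau(x)$ the value of $\tau$ for the space $g\mathcal Zg^\top$, where $gxg^\top=I_p$. Define a symmetric operator $W$ on $\mathcal Z$ by
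$$\langle Wu,u\rangle=\langle\Pi^\perp M,u^2\rangle+2\sum_i|\Pi^\perp(u\circ e_i)|^2 . \tag{3}$$

**Lemma 1.** *One has*
$$v(I_p+u)=m+\Pi(m\circ u)-Wu+O(|u|^2),$$
$$\beta(I_p+u)=|m|^2-2\langle Wm,u\rangle+O(|u|^2).$$

*Proof.* The term of order one in $H_{I_p+u}$ is the operator $w\mapsto-2\Pi(u\circ w)$. The term of order two has trace $\sum_i(2\operatorname{tr}u^2e_i^2+\operatorname{tr}ue_iue_i)$. Expanding $\frac12\log\det H_{I_p+u}$, we get $\nabla\Lambda(I_p)=-m$ and
$$\Lambda''(u,u)=\sum_i\bigl(2\operatorname{tr}u^2e_i^2+\operatorname{tr}ue_iue_i-2|\Pi(u\circ e_i)|^2\bigr). \tag{4}$$
Since $2|u\circ e_i|^2=\operatorname{tr}u^2e_i^2+\operatorname{tr}ue_iue_i$, this equals $\langle m,u^2\rangle+\langle Wu,u\rangle$. Hence
$$-\nabla\Lambda(I_p+u)=m-\Pi(m\circ u)-Wu+O(|u|^2).$$
Applying $H_{I_p+u}^{-1}$ gives the expansion of $v$. The identity $\beta=-\langle\nabla\Lambda,v\rangle$ gives that of $\beta$. $\square$

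**Lemma 2.** *As $\alpha\to\infty$, one has $r_s(\alpha,x)=(2\pi/\alpha)^{N/2}\bigl(1+c_s(x)/\alpha+o(1/\alpha)\bigr)$, where*
$$c_s=(1-4s)\,c_0-\tfrac23\,s\,\tau+2s^2\beta . \tag{5}$$

*Proof.* Take $x=I_p$. The function $D(\cdot,I_p)$ is strictly convex, and
$$D(I_p+u,I_p)=\tfrac12\operatorname{tr}u^2-\tfrac13\operatorname{tr}u^3+\tfrac14\operatorname{tr}u^4-\cdots .$$
Let $u$ be a standard Gaussian element of $\mathcal Z$, and put $\kappa=\mathbb E\operatorname{tr}u^4$. Laplace's method with amplitude $e^{2s\Lambda}$ gives
$$c_s=-\tfrac14\kappa+\tfrac12\,\mathbb E\bigl(\tfrac13\operatorname{tr}u^3-2s\langle m,u\rangle\bigr)^2+s\,\mathbb E\Lambda''(u,u).$$
By Wick's formula and (4),
$$\mathbb E(\operatorname{tr}u^3)^2=9\beta+6\tau,\qquad \mathbb E\bigl[\langle m,u\rangle\operatorname{tr}u^3\bigr]=3\beta,\qquad \mathbb E\Lambda''(u,u)=\kappa-2\tau .$$
Thus
$$c_s=-\tfrac14\kappa+\tfrac12\beta+\tfrac13\tau+s(\kappa-2\beta-2\tau)+2s^2\beta .$$
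Eliminating $\kappa$ by means of $c_0$ gives (5). $\square$

Explicit product formulas for $I_0$ on decomposable graphs are given in [4]. We include a short proof of the form that we need.

**Lemma 3.** *If $\mathcal G$ is decomposable, then $0$ is exact.*

*Proof.* It suffices to show that $I_0(\alpha,y)=\gamma(\alpha)A(y)B(y)^{-\alpha}$ for some positive functions $A,B,\gamma$. Indeed, for each $x$ the ratio $r_0(\alpha,x)/r_0(\alpha,I_p)$ then has the form $ab^\alpha$. It tends to $1$ by Lemma 2, so it equals $1$.

We argue by induction on $p$. By Dirac's theorem [15], some vertex is simplicial, that is, its neighbors form a clique. Let $O$ be its orbit. Adjacent simplicial vertices have the same closed neighborhood, so $O$ induces a disjoint union of cliques.

Let $\mathcal A$ be the algebra of invariant $O\times O$ matrices supported on these cliques. Let $\mathcal B$ be the space of invariant $(\mathcal V\setminus O)\times O$ matrices supported on edges. Primes will refer to the graph $\mathcal G-O$. We have $\mathcal B\mathcal A\subset\mathcal B$, and $bb^\top\in\mathcal Z'$ for $b\in\mathcal B$. Write
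$$x=\begin{pmatrix}a&a^{1/2}b^\top\\ ba^{1/2}&x'+bb^\top\end{pmatrix},\qquad y=\begin{pmatrix}\eta&\zeta^\top\\ \zeta&y'\end{pmatrix}.$$
This parametrizes $\mathcal P$ by positive definite $a\in\mathcal A$, $b\in\mathcal B$ and $x'\in\mathcal P'$. The Jacobian is a constant multiple of $\omega(a)^{1/2}$, where $\omega(a)$ is the determinant of right multiplication by $a$ on $\mathcal B$.

The form $q(b)=\operatorname{tr}b^\top y'b$ is positive definite on $\mathcal B$. Define $w\in\mathcal B$ by requiring $\operatorname{tr}b^\top y'w=\operatorname{tr}b^\top\zeta$ for all $b\in\mathcal B$. Then
$$\langle x,y\rangle=\langle x',y'\rangle+q(b+wa^{1/2})+\langle a,\theta\rangle,$$
where $\theta$ is the orthogonal projection of $\eta-w^\top y'w$ onto $\mathcal A$. Taking $x'=0$, $b=-wa^{1/2}$ and $a$ a spectral projection of $\theta$, we see that $\theta\succ0$. Consequently
$$I_0(\alpha,y)=\mathrm{const}\cdot I_0'(\alpha,y')\,(\det q)^{-1/2}\int e^{-\langle a,\theta\rangle}(\det a)^\alpha\omega(a)^{1/2}da .$$
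Substitute $a\mapsto\theta^{-1/2}a\theta^{-1/2}$ and use the multiplicativity of $\omega$. The last integral becomes $(\det\theta)^{-\alpha}$ times a function of $\alpha$ times a function of $\theta$. $\square$

## 4. Characterization of homogeneous graphs

Let $\mathrm{nb}(a)$ be the closed neighborhood of a vertex $a$. A graph is homogeneous if and only if, for each edge $\{a,b\}$, one of the sets $\mathrm{nb}(a)$, $\mathrm{nb}(b)$ contains the other. Indeed, a vertex from each of the two set differences forms, together with $a$ and $b$, an induced path or cycle on four vertices. Every such path or cycle arises in this way.

*Proof of Theorem 2.* For $f\in\mathrm{Mat}(p,\mathbb R)$, put $\rho(f)z=fz+zf^\top$.

Assume (a). The Lie algebra of the group in (b) is $\{f;\ \rho(f)\mathcal Z\subset\mathcal Z\}$. It contains the sum of matrix units $\sum_{\sigma\in\Gamma}E_{\sigma(a)\sigma(b)}$ whenever $\mathrm{nb}(b)\subset\mathrm{nb}(a)$. By (a), the corresponding matrices $f+f^\top$ span $\mathcal Z$, so the orbit of $I_p$ is open. The group acts by isometries of the Fisher metric. The orbit therefore contains a ball of fixed radius about each of its points, and so it is also closed. This proves (b).

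The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are clear.

Assume (d). As the basis $(e_i)$, take the normalized indicator matrices of the orbits of vertices and of edges. Their entries are nonnegative. On invariant matrices, both $\Pi$ and $\Pi^\perp$ preserve entrywise nonnegativity. In particular, $m$ and $\Pi^\perp M$ have nonnegative entries. We shall use the following observation twice.

$(*)$ *If $f$ has nonnegative entries, $\rho(f)\mathcal Z\subset\mathcal Z$ and $f_{ab}>0$, then $\mathrm{nb}(b)\subset\mathrm{nb}(a)$.*

To see this, let $w\in\mathrm{nb}(b)$ and choose $i$ with $(e_i)_{bw}>0$. Then $(\rho(f)e_i)_{aw}>0$, so $w\in\mathrm{nb}(a)$.

*Step 1: the first derivative.* By Lemma 1 we have $Wm=0$. For $u=m$ all the terms of (3) are nonnegative, so they all vanish. Hence
$$m\circ\mathcal Z\subset\mathcal Z. \tag{6}$$
By $(*)$ and the symmetry of $m$, we have $\mathrm{nb}(a)=\mathrm{nb}(b)$ whenever $m_{ab}>0$.

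*Step 2: the second derivative.* We claim that
$$|Wu|=\tfrac12|mu-um|,\qquad u\in\mathcal Z. \tag{7}$$
By (6), the congruences $x\mapsto e^{tm/2}xe^{tm/2}$ preserve $\mathcal P$. They change $\Lambda$ by additive constants. Thus $\langle\nabla\Lambda(x),m\circ x\rangle$ does not depend on $x$, and it equals $-|m|^2$. Writing $\|\cdot\|_x$ for the norm defined by $H_x$, we obtain
$$\|v(x)-m\circ x\|_x^2=\beta(x)-2|m|^2+\|m\circ x\|_x^2 .$$
Put $x=I_p+tu$. By Lemma 1 and (6), the left side is $t^2|Wu|^2+O(t^3)$. On the right side,
$$\|m\circ x\|_x^2=\tfrac12\operatorname{tr}m^2+\tfrac12\operatorname{tr}(x^{-1}mxm)=|m|^2+\tfrac14t^2|mu-um|^2+O(t^3).$$
Now (d) gives (7).

*Step 3: a lower bound for $W$.* Let $f$ be an invariant matrix with nonnegative entries such that $u=f+f^\top\in\mathcal Z$. Put $L_i=\Pi^\perp\rho(f)e_i$ and $L_i'=\Pi^\perp\rho(f^\top)e_i$.

On $\mathrm{Sym}(p,\mathbb R)$, the adjoint of $\rho(f)$ is $\rho(f^\top)$, and $\rho$ respects commutators. Therefore
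$$2\langle M,ff^\top-f^\top f\rangle=\sum_i\bigl(|\rho(f^\top)e_i|^2-|\rho(f)e_i|^2\bigr)=\sum_i\bigl(|L_i'|^2-|L_i|^2\bigr).$$
The second equality holds because the compressions of $\rho(f)$ and $\rho(f^\top)$ to $\mathcal Z$ are mutually adjoint, and so have equal Hilbert–Schmidt norms. On the other hand, (3) reads
$$\langle Wu,u\rangle=\langle\Pi^\perp M,u^2\rangle+\tfrac12\sum_i|L_i+L_i'|^2 .$$
Since $m=M-\Pi^\perp M$, we find
$$\begin{aligned}\langle Wu,u\rangle-\langle m,ff^\top-f^\top f\rangle&=\sum_i\bigl(|L_i|^2+\langle L_i,L_i'\rangle\bigr)+\bigl\langle\Pi^\perp M,\,2ff^\top+f^2+(f^\top)^2\bigr\rangle\\&\ge\sum_i|L_i|^2 .\end{aligned} \tag{8}$$
The inequality holds because all the matrices in the discarded terms have nonnegative entries.

*Step 4: Perron vectors.* Call *cells* the connected components of the graph on $\mathcal V$ defined by the relation $m_{ab}>0$. The group permutes the cells. By Step 1, all vertices of a cell have the same closed neighborhood.

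On a cell $X$, the matrix $m$ is irreducible and nonnegative. Let $\mu_X$ be its Perron eigenvalue. Let $w_X$ be the corresponding positive unit eigenvector, extended by zero to $\mathcal V$.

Let $\{a,b\}$ be an edge, with $a$ in a cell $X$ and $b$ in a cell $Y$. We may assume that $\mu_X\ge\mu_Y$. Put
$$f=\sum_{\sigma\in\Gamma}w_{\sigma X}w_{\sigma Y}^\top,\qquad u=f+f^\top .$$
Then $f$ is invariant and nonnegative, and $f_{ab}>0$. Moreover $u\in\mathcal Z$, because $X\cup Y$ is a clique. Since $mf=\mu_Xf$ and $fm=\mu_Yf$, formula (7) yields
$$\langle Wu,u\rangle\le\tfrac12(\mu_X-\mu_Y)\,|f-f^\top|\,|f+f^\top|\le(\mu_X-\mu_Y)|f|^2=\langle m,ff^\top-f^\top f\rangle .$$
By (8), all the $L_i$ vanish. By $(*)$, $\mathrm{nb}(b)\subset\mathrm{nb}(a)$. This proves (a). $\square$

*Proof of Theorem 1(ii) and (iii).* If $\mathcal G$ is homogeneous, then $r_s(\alpha,\cdot)$ is invariant under a transitive group. It is therefore constant, which gives (iii).

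Let $\mathcal G$ be decomposable and not homogeneous. By Lemma 3, the power $0$ is exact, so $c_0$ is constant. By (5), if $s\ne0$ is exact, then
$$\tau-3s\beta\ \text{ is constant on }\mathcal P. \tag{9}$$
Two distinct such values of $s$ would make $\beta$ constant, contrary to Theorem 2.

It remains to exclude (9) for the trivial group. Let $d_i$ be the degrees of $\mathcal G$ and $t$ the number of its triangles. In the basis $E_{ii}$, $(E_{ij}+E_{ji})/\sqrt2$ we find
$$\beta(I_p)=\sum_i(1+d_i/2)^2,\qquad \tau(I_p)=p+\tfrac32|\mathcal E|+\tfrac34t. \tag{10}$$
Choose an edge $\{a,b\}$ for which $A=\mathrm{nb}(a)\setminus\mathrm{nb}(b)$ and $B=\mathrm{nb}(b)\setminus\mathrm{nb}(a)$ are both nonempty. Let $\mathcal G'$ be obtained by replacing each edge $\{b,w\}$, $w\in B$, by $\{a,w\}$. This is the transformation of Kelmans [16].

Let $(\epsilon_i)$ be the standard basis of $\mathbb R^p$. For $\eta>0$, let $g_\eta$ send $\epsilon_b$ to $\epsilon_a+\eta\epsilon_b$ and fix the other basis vectors. Then $g_\eta^{-1}(g_\eta^{-1})^\top\in\mathcal P$, and $g_\eta\mathcal Z_{\mathcal G}g_\eta^\top$ tends to $\mathcal Z_{\mathcal G'}$ as $\eta\to0$. The values of $\beta$ and $\tau$ at $I_p$ depend continuously on the subspace. So (9) would imply that $\tau(I_p)-3s\beta(I_p)$ is the same for $\mathcal G$ and $\mathcal G'$.

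The two graphs have equally many edges. The number of triangles increases by the number of edges between $A$ and $B$. That number is zero, since each such edge gives an induced four-cycle. By (10), $\tau(I_p)$ is unchanged while $\beta(I_p)$ increases by $|A||B|/2$. Thus (9) fails for every $s\neq0$. $\square$

## 5. Non-decomposable graphs

We shall derive from exactness the following property of the pair $(\mathcal G,\Gamma)$.

**(R)** *For every nonzero $z\in\mathcal Z$ there is a nonzero $x\in\mathcal Z$ with $x\succeq0$ and $\ker z\subset\ker x$.*

For $\Sigma\succeq0$, one has $\Pi\Sigma\in\mathcal P^*$ if and only if no nonzero $x\succeq0$ in $\mathcal Z$ satisfies $x\Sigma=0$. Hence (R) implies
$$z\in\mathcal Z,\quad\Sigma\succeq0,\quad\Pi\Sigma\in\mathcal P^*,\quad z\Sigma=0\ \Longrightarrow\ z=0. \tag{11}$$
The limit taken in the next proof is inspired by the localization method of Atiyah, Bott and Gårding [17].

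**Lemma 4.** *If some power is exact, then* (R) *holds.*

*Proof.* Fix a large $\alpha$. The functions $F=I_s(\alpha,\cdot)$ and $F_1=I_s(\alpha+1,\cdot)$ are holomorphic on $\mathcal P^*+i\mathcal Z$ and positive on $\mathcal P^*$. By (2), $F/F_1$ is a constant multiple of $\delta$ on $\mathcal P^*$. Taking logarithmic gradients, we get
$$(F_1\nabla F-F\nabla F_1)\bigl(\Pi(x^{-1})\bigr)=(FF_1)\bigl(\Pi(x^{-1})\bigr)\,x,\qquad x\in\mathcal P. \tag{12}$$
If $x\in\mathcal P+i\mathcal Z$, then $x$ is invertible and $\operatorname{Re}x^{-1}\succ0$. Thus (12) extends to all such $x$ by analytic continuation.

Take $x=I_p+itz$ with $z\ne0$ in $\mathcal Z$, and let $t\to\infty$. Then $x^{-1}$ tends to the orthogonal projection $P$ onto $\ker z$. If $\Pi P$ were in $\mathcal P^*$, the left side of (12) would stay bounded while the right side would not. Hence some nonzero positive semidefinite element of $\mathcal Z$ annihilates $P$. $\square$

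The difficulty is that the translates of an induced cycle under $\Gamma$ may overlap in an arbitrary way. We avoid it by working with invariant cliques, among which we include the empty set.

**Lemma 5.** *Assume* (R). *Then* (R) *holds for every invariant induced subgraph. Moreover, let $Q$ be an invariant clique and $A$ a connected component of $\mathcal G-Q$. Then* (R) *holds for the subgraph induced on $Q\cup A$, with the stabilizer of $A$ as its group.*

*Proof.* The first assertion follows by extending $z$ by zeros.

Suppose that a nonzero matrix $z_1$ violates (R) on $Q\cup A$. By averaging over the stabilizer, no nonzero positive semidefinite matrix supported on this subgraph, invariant or not, vanishes on $\ker z_1$. Apply this to matrices $ww^\top$ with $w\in\mathbb R^Q$. We see that the coordinate projection $\ker z_1\to\mathbb R^Q$ is onto. In particular, $z_1$ has a nonzero entry outside $Q\times Q$.

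Let $A=A_1,\dots,A_r$ be the distinct translates of $A$. Let $z_i$ be the corresponding translates of $z_1$, with kernels $U_i\subset\mathbb R^{Q\cup A_i}$. Then $z=\sum z_i$ is a nonzero element of $\mathcal Z$. Its kernel contains every vector whose restriction to $Q\cup A_i$ lies in $U_i$ for all $i$. By the surjectivity above, each vector of $U_i$ and each vector of $\mathbb R^Q$ extends to such a vector.

Let $x\succeq0$ in $\mathcal Z$ vanish on $\ker z$. It is supported on $Q\cup A_1\cup\dots\cup A_r$. There are no edges between distinct $A_i$. So taking Schur complements gives $x=x_0+\sum x_i$, where
$$x_i=x_{\mathcal V,A_i}\,(x_{A_i,A_i})^{+}\,x_{A_i,\mathcal V}\succeq0$$
is supported on the subgraph induced on $Q\cup A_i$, and $x_0\succeq0$ is supported on $Q$. Here $+$ denotes the pseudoinverse.

Each summand vanishes on $\ker z$. Therefore $x_0=0$, and $x_i$ vanishes on $U_i$, which forces $x_i=0$. So $x=0$, contradicting (R). $\square$

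Let $\overline{\mathcal G}$ be the graph whose vertices are those $\Gamma$-orbits that are cliques of $\mathcal G$, two of them being adjacent when their union is a clique. Let $\mathcal T\subset\mathbb R^p$ be the space of $\Gamma$-fixed vectors. The positive semidefinite elements of $\mathcal Z$ vanishing on $\mathcal T^\perp$ are exactly the matrices
$$\sum_{O,O'}\bar x_{OO'}\mathbf 1_O\mathbf 1_{O'}^\top, \tag{13}$$
where $\bar x\succeq0$ is indexed by the vertices of $\overline{\mathcal G}$ and vanishes at its non-edges.

**Lemma 6.** *Assume* (R). *Then $\overline{\mathcal G}$ is decomposable. If $\mathcal G$ is nonempty and connected, then so is $\overline{\mathcal G}$.*

*Proof.* Suppose that $O_1,\dots,O_n$ is an induced cycle of $\overline{\mathcal G}$ with $n\ge4$. Let $A$ be its adjacency matrix, and put $c=\cos(2\pi/n)\in[0,1)$. The matrix $\bar z=2cI_n-A$ annihilates $C=(\cos(2\pi(i-j)/n))_{i,j}$.

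Apply (R) to $z=\sum\bar z_{ij}\mathbf 1_{O_i}\mathbf 1_{O_j}^\top$. By (13), we obtain a nonzero $\bar x\succeq0$ supported on the cycle with $\bar xC=0$. This is impossible, because
$$\operatorname{tr}\bar xC=\operatorname{tr}\bar x\bigl((1-c)I_n+c\,\mathbf 1\mathbf 1^\top\bigr)>0 .$$

Now let $\mathcal G$ be connected, and suppose that $\overline{\mathcal G}$ is empty or disconnected. In the second case, take a shortest path in $\mathcal G$ joining clique orbits $O_1,O_2$ that lie in different components of $\overline{\mathcal G}$. Its inner vertices belong to no clique orbit. The orbits meeting this path induce a connected subgraph, to which we may pass by Lemma 5. We are left with two cases:

- (A) $\overline{\mathcal G}$ is empty;
- (B) $\overline{\mathcal G}$ consists of two non-adjacent vertices $O_1,O_2$.

Let $\mathcal A_0$ be the space of matrices that commute with $\Gamma$ and vanish on $\mathcal T$. For $(w,R)\in\mathcal T\times\mathcal A_0$, put $\Sigma=ww^\top+RR^\top$. Let $\mathcal U$ be the set of pairs with $\Pi\Sigma\in\mathcal P^*$ that also satisfy the following condition. In case (A) we require $w=0$. In case (B) we require $w>0$ on $O_1$ and $w<0$ on $O_2$.

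The set $\mathcal U$ is nonempty. Indeed, by (13) we may take for $R$ the projection onto $\mathcal T^\perp$, with $w=\mathbf 1_{O_1}-\mathbf 1_{O_2}$ in case (B). We claim that the map $\mathcal U\to\mathcal P^*$, $(w,R)\mapsto\Pi\Sigma$, is onto.

The image is open. Let $z\in\mathcal Z$ be orthogonal to the range of the differential. Testing against the tangent vector $(zw,zR)$ gives $|zw|^2+|zR|^2=0$. Hence $z\Sigma=0$, and $z=0$ by (11). So the map is a submersion.

The image is also closed in $\mathcal P^*$. The identity $|w|^2+|R|^2=\operatorname{tr}\Pi\Sigma$ provides convergent subsequences. In case (B) the signs of $w$ remain strict in the limit, since
$$(\mathbf 1_{O_i}^\top w)^2=\langle\mathbf 1_{O_i}\mathbf 1_{O_i}^\top,\Pi\Sigma\rangle>0 .$$
This proves the claim.

Choose pairs in $\mathcal U$ with $\Pi\Sigma=\Pi(\mathbf 1\mathbf 1^\top+\varepsilon I_p)$, and pass to a limit as $\varepsilon\to0$. The limit $\Sigma$ is invariant and positive semidefinite, with ones on the diagonal and on all edges. Since $\mathcal G$ is connected, $\Sigma=\mathbf 1\mathbf 1^\top$. Compressing to $\mathcal T$ gives $w=\pm\mathbf 1$. But $w=0$ in case (A), while $w\ge0$ on $O_1$ and $w\le0$ on $O_2$ in case (B). This is a contradiction. $\square$

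*Proof of Theorem 1(i).* By Lemma 4, it suffices to show that (R) implies decomposability. We use induction on $p$ and may assume that $\mathcal G$ is not complete.

Suppose that no invariant clique separates $\mathcal G$. Let $\overline Q$ be a clique of $\overline{\mathcal G}$, possibly empty, and let $Q$ be the union of its orbits. Then $\mathcal G-Q$ is nonempty and connected. By Lemmas 5 and 6, so is $\overline{\mathcal G}-\overline Q$. Thus the decomposable graph $\overline{\mathcal G}$ is not complete and has no separating clique. This contradicts Dirac's theorem [15] that the minimal separators of a decomposable graph are cliques.

Hence $\mathcal G-Q$ is disconnected for some invariant clique $Q$. By Lemma 5 and the induction hypothesis, the subgraph induced on $Q\cup A$ is decomposable for each component $A$ of $\mathcal G-Q$. Every induced cycle of $\mathcal G$ lies in one of these subgraphs. So $\mathcal G$ is decomposable. $\square$

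## 6. An exceptional series

*Proof of Theorem 3.* The vertices $(g,l)$ are simplicial and the others form a clique, so $\mathcal G(S,k)$ is decomposable. Choose $g$ with $g+S\ne S$, and take $a\in S\setminus(g+S)$ and $b\in(g+S)\setminus S$. Then $(0,1),a,b,(g,1)$ is an induced path, so the graph is not homogeneous. By Theorem 1(ii), it remains to prove that $s=1/k$ is exact.

Put $n=|\Gamma|$ and $h=|S|$. An element $x\in\mathcal Z$ is given by three kinds of data:

- a diagonal entry $a_l$ on the $l$-th orbit of simplicial vertices;
- a vector $b_l\in\mathbb R^S$ of weights on the edges leaving that orbit;
- an arbitrary convolution matrix on the clique.

The characters $\chi$ of $\Gamma$ are real and diagonalize all convolution matrices. Let $c_\chi$ be the eigenvalues of the clique block, and put $\hat b_l(\chi)=\sum_{g\in S}b_l(g)\chi(g)$. Then
$$\det x=\prod_la_l^n\prod_\chi\lambda_\chi,\qquad\lambda_\chi=c_\chi-\sum_l\hat b_l(\chi)^2/a_l .$$
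The cone is given by $a_l>0$ and $\lambda_\chi>0$. The measure $dx$ is proportional to $da\,db\,d\lambda$.

For $\xi=(\xi_\chi)$, let $Q(\xi)$ be the matrix of the form $b\mapsto\sum_\chi\xi_\chi\hat b(\chi)^2$ on $\mathbb R^S$, and put $q(\xi)=\det Q(\xi)$. By the Cauchy–Binet formula, $q$ is a linear combination of *square-free* monomials of degree $h$.

Write $\omega_l=db_l-b_l\,da_l/a_l$. The second differential of $-\log\det x$ is
$$n\sum_l\frac{da_l^2}{a_l^2}+\sum_\chi\frac{d\lambda_\chi^2}{\lambda_\chi^2}+\sum_l\frac2{a_l}\,\omega_l^\top Q(1/\lambda)\,\omega_l .$$
Therefore
$$J(x)\propto q(1/\lambda)^k\prod_la_l^{-2-h}\prod_\chi\lambda_\chi^{-2}. \tag{14}$$

Write the pairing with $y\in\mathcal P^*$ as $\langle x,y\rangle=\sum_l(a_l\eta_l+2b_l^\top\zeta_l)+\sum_\chi c_\chi\xi_\chi$. All $\xi_\chi$ are positive. Completing squares gives
$$\langle x,y\rangle=\sum_\chi\lambda_\chi\xi_\chi+\sum_l\Bigl(a_l\theta_l+\frac1{a_l}\tilde b_l^\top Q(\xi)\tilde b_l\Bigr),$$
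where $\tilde b_l=b_l+a_lQ(\xi)^{-1}\zeta_l$ and $\theta_l=\eta_l-\zeta_l^\top Q(\xi)^{-1}\zeta_l>0$. Hence $\psi(y)$ has $a_l=n/\theta_l$ and $\lambda_\chi=1/\xi_\chi$, so that
$$\delta(y)\propto\prod_l\theta_l^n\prod_\chi\xi_\chi,\qquad\varphi(y)\propto q(\xi)^{-k/2}\prod_l\theta_l^{-1-h/2}\prod_\chi\xi_\chi^{-1}. \tag{15}$$

Now let $s=1/k$, and integrate in (1) over $b$ and then over $a$. Up to a factor independent of $y$, we obtain
$$q(\xi)^{-k/2}\prod_l\theta_l^{-n\alpha-(1-2s)(1+h/2)}\int_{\mathbb R_+^n}q(1/\lambda)\prod_\chi\lambda_\chi^{\alpha-2s}e^{-\lambda_\chi\xi_\chi}\,d\lambda .$$
Every monomial of $q$ produces the same factor $\Gamma(\alpha-2s)^h\,\Gamma(\alpha-2s+1)^{n-h}$. The last integral is therefore this factor times $q(\xi)\prod_\chi\xi_\chi^{-\alpha-(1-2s)}$. Since $1-k/2=-(1-2s)k/2$, comparison with (15) gives (2). $\square$

## 7. Toy example

Let $\mathcal G$ be the tree on six vertices with edges $\{1,3\}$, $\{2,3\}$, $\{3,4\}$, $\{4,5\}$, $\{4,6\}$. It is decomposable and not homogeneous. We consider three subgroups of its automorphism group.

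(i) For $\Gamma=\{e\}$, Theorem 1 gives $\mathrm{Ex}(\mathcal G,\Gamma)=\{0\}$.

(ii) For $\Gamma=\langle(1\,5)(2\,6)(3\,4)\rangle$, we are in the case $d=1$, $|S|=1$, $k=2$ of Theorem 3. Hence $\mathrm{Ex}(\mathcal G,\Gamma)=\{0,1/2\}$. The precision matrices are
$$x=\begin{pmatrix}a_1&0&b_1&0&0&0\\0&a_2&b_2&0&0&0\\b_1&b_2&c&c'&0&0\\0&0&c'&c&b_1&b_2\\0&0&0&b_1&a_1&0\\0&0&0&b_2&0&a_2\end{pmatrix},\qquad\lambda_\pm=c\pm c'-\frac{b_1^2}{a_1}-\frac{b_2^2}{a_2}.$$
The Jeffreys density is proportional to $(a_1a_2)^{-3/2}(\lambda_++\lambda_-)(\lambda_+\lambda_-)^{-2}$, and
$$\gamma_0(\alpha)\propto2^{-4\alpha}\,\Gamma(2\alpha+\tfrac32)^2\,\Gamma(\alpha+1)^2,\qquad\gamma_{1/2}(\alpha)\propto2^{-4\alpha}\,\Gamma(2\alpha)^2\,\Gamma(\alpha)\,\Gamma(\alpha-1).$$

This example gives an independent check of Lemma 2. Stirling's formula, applied to these constants, yields $c_0=5/8$ and $c_{1/2}=5/4$. On the other hand, at $I_6$ one finds
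$$m=\operatorname{diag}\bigl(\tfrac34,\tfrac34,\tfrac32,\tfrac32,\tfrac34,\tfrac34\bigr),\qquad\beta=\tfrac{27}4,\qquad\tau=\tfrac92 .$$
Then (5) gives $c_{1/2}=-\frac58-\frac32+\frac{27}8=\frac54$, in agreement.

(iii) For $\Gamma=\mathrm{Aut}(\mathcal G)$, we have in addition $a_1=a_2$ and $b_1=b_2$. The computation of Section 6 does not depend on the exponent of $a_l$ in $\det x$, so it applies with $k=1$. It gives $\mathrm{Ex}(\mathcal G,\Gamma)=\{0,1\}$.

Thus, on a non-homogeneous graph, imposing a symmetry can make Jeffreys prediction minimax at every horizon, and imposing further symmetries can destroy this property. By Corollary 1, it holds for all subgroups at once exactly when the graph is homogeneous.
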